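\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Mn}{{\rm M}^{\natural}}
\newcommand{\LSM}{{\rm LSM}}
\newcommand{\asum}{a_{\Sigma}}
\newcommand{\amin}{a_{\min}}
\newcommand{\spn}{\operatorname{span}}

\title{A Connected Matroid of Rank and Corank at Least Two\\
Has No Log-Supermodular Gadget of Smaller Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling from a log-$\Mn$-convex distribution is at least as hard as approximately counting the ideals of a poset, that is, as {\#}BIS.
The standard way to prove the converse of such a statement is a gadget, which writes the weight as a marginal of a product of log-supermodular functions of small arity.
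This paper determines the least arity of such a gadget for the weight $q^{-r}$, where $r$ is the rank function of an arbitrary matroid and $q>1$.
If the matroid is connected and has rank and corank at least two, then hidden variables give no advantage, even when their number is unbounded and limits are allowed.
The least arity is then the number of elements.
As a consequence, the ferromagnetic random-cluster weight of a graph has a gadget of arity two if and only if every block is a cycle or a set of parallel edges.
Another consequence is that no finite set of log-supermodular functions simulates all those of arity four.
For binary matroids we also solve the corresponding problem in which hidden variables are minimized over.
The least arity for the rank function is the size of a largest $3$-connected minor if that size is at least four, and arity two suffices otherwise.
These results concern gadgets, and do not exclude reductions of other kinds.

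\bigskip
\noindent
{\bf Keywords:}
$\Mn$-concave, matroid, log-supermodular, functional clone, random-cluster model, {\#}BIS
\end{abstract}

\section{Introduction}
\subsection{Sampling from a log-$\Mn$-convex distribution is {\#}BIS-hard}
Let $N$ be a set of $n$ elements.
A function $F\colon 2^N\to\mathbb{R}_{\geq 0}$ is {\em log-supermodular} if
\begin{equation}
 F(X\cup Y)\,F(X\cap Y)\geq F(X)\,F(Y)
\end{equation}
for all $X,Y\subseteq N$. We call $n$ its {\em arity}.
A positive $F$ is log-supermodular exactly when $-\ln F$ is submodular.
If $-\ln F$ belongs to the smaller class of $\Mn$-concave functions~\cite{Murota}, then $F$ is called {\em log-$\Mn$-convex}.

Fujii and Kijima~\cite{FK} showed that this smaller class already captures the ideals of every poset ${\cal P}=(N,\preccurlyeq)$.
Let $f_{\cal P}(X)$ be the largest number of elements moved by an injection $\pi\colon X\to N$ with $\pi(i)\preccurlyeq i$ for all $i\in X$.

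\begin{theorem}[\cite{FK}]\label{thm:FK}
The function $f_{\cal P}$ is $\Mn$-concave, and its minimizers are the ideals of ${\cal P}$.
\end{theorem}

Using the weight $e^{-\beta f_{\cal P}}$ with large $\beta$, they deduced that an efficient sampler for log-$\Mn$-convex distributions would give a fully polynomial-time randomized approximation scheme (FPRAS) for {\#}BIS.
This is the problem of counting independent sets in a bipartite graph, and it is equivalent under approximation to counting ideals~\cite{DGGJ}.
See Liu and Yin~\cite{LY} for a recent subexponential algorithm.

The basic example of an $\Mn$-concave function is the rank function $r$ of a matroid.
The weight $q^{-r}$, multiplied by weights on single elements, defines the {\em random-cluster model}, which for graphs contains the Ising and Potts models.
Its partition function has an FPRAS for $0<q\leq 1$~\cite{ALOV}.
In the {\em ferromagnetic} range $q>1$ the weight is log-$\Mn$-convex.
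Approximation is {\#}BIS-hard for graphs when $q>2$~\cite{GJ1}, and for binary matroids already when $q=2$~\cite{GJ2}.
One would like to know whether these problems are also no harder than {\#}BIS.

\subsection{Gadgets of small arity are the standard route to a converse}
For $Z\subseteq V$ and $v\in V$, let $x_v(Z)$ be $1$ if $v\in Z$ and $0$ otherwise.
We regard set functions as functions of these variables, and abbreviate $X\cup\{e\}$ and $X\setminus\{e\}$ to $X+e$ and $X-e$.

Let $\Gamma$ be a set of log-supermodular functions.
A {\em $\Gamma$-term on $V$} is a function $F(s_1,\dots,s_k)$, where each $s_i$ is $0$, $1$ or a variable $x_v$ with $v\in V$, and $F$ is a member of $\Gamma$ or any log-supermodular function of arity at most two.
A {\em $\Gamma$-product} is a product of finitely many $\Gamma$-terms.
For $W\colon 2^V\to\mathbb{R}_{\geq0}$ and $N\subseteq V$, the {\em marginal} of $W$ is
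\begin{equation}
 W_N(X)=\sum_{Z\subseteq V,\ Z\cap N=X}W(Z)\qquad (X\subseteq N),
\end{equation}
and the elements of $V\setminus N$ are called {\em hidden}.

We say that $\Gamma$ {\em simulates} $F$ if $F$ is a pointwise limit of marginals of $\Gamma$-products.
The number of hidden elements may grow along the sequence.
This includes the ${\rm pps}_\omega$-definability of Bulatov, Dyer, Goldberg, Jerrum and McQuillan~\cite{BDGJM}, which formalizes the gadgets of approximate counting.
Let $\LSM_k$ be the set of log-supermodular functions of arity at most $k$, and put
\begin{equation}
 \asum(F)=\min\{k\geq 2:\mbox{$\LSM_k$ simulates $F$}\}.
\end{equation}
Gadgets of arity two are the ones used in reductions to {\#}BIS.
The closest earlier result is the following.

\begin{theorem}[\cite{BDGJM,McQuillan}]\label{thm:known}
Every $F\in\LSM_3$ has $\asum(F)=2$.
The function $S(X)=2^{\max\{0,|X|-2\}}$ on four elements is log-supermodular, but is not ${\rm pps}_\omega$-definable from $\LSM_2$.
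\end{theorem}

Up to weights on single elements, $S$ is $q^{-r}$ for the uniform matroid $U_{2,4}$ and $q=2$.
The proof exhibits a negative Fourier coefficient of $S(X)S(N\setminus X)$.
Bulatov et al.\ conjectured that no $\LSM_k$ defines all log-supermodular functions, and that no finite set does.

For some matroids hidden variables do reduce the arity, by a familiar construction.

\begin{proposition}\label{prop:circuit}
If $r$ is the rank function of $U_{n-1,n}$ or $U_{1,n}$, then $\asum(q^{-r})=2$ for every $q>1$.
\end{proposition}
\begin{proof}
The indicator $[s\leq t]$ is log-supermodular in $(s,t)\in\{0,1\}^2$.
The two weights are, respectively,
\[
 q^{-|X|}\sum_{y\in\{0,1\}}(q-1)^{y}\prod_{e\in N}[y\leq x_e]
 \quad\mbox{and}\quad
 q^{-1}\sum_{y\in\{0,1\}}(q-1)^{1-y}\prod_{e\in N}[x_e\leq y].\qedhere
\]
\end{proof}

Section~\ref{sec:sum} shows that no other connected matroid benefits from hidden variables, whatever $q>1$ and $\Gamma$ are.
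Section~\ref{sec:cons} deduces the value of $\asum(q^{-r})$ for every matroid.
It also shows that no finite $\Gamma$ simulates all of $\LSM_4$, and that the weights $e^{-\beta f_{\cal P}}$ themselves need unbounded arity.
The two conjectures above follow as well.
Section~\ref{sec:min} treats, for binary matroids, gadgets whose hidden variables are minimized over.
Our matroid terminology follows Oxley~\cite{Oxley}.

\section{Log-supermodular gadgets for a connected matroid}\label{sec:sum}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $r$ be the rank function of a connected matroid on $N$ with rank and corank at least two, and let $q>1$.
If a set $\Gamma$ of log-supermodular functions simulates $q^{-r}$, then $q^{-r}$ is a limit of $\Gamma$-products on $N$, with no hidden elements.
Moreover, $\asum(q^{-r})=n$.
\end{theorem}

The difficulty lies in the limit, since many hidden variables with small effects might add up to a large effect.
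We therefore measure the error of a gadget by a suitable potential, and examine a best gadget with a given number of hidden variables.
Optimality will force the conditional probability of each hidden variable to depend on at most one element of $N$.
Such a variable can be removed without increasing the error at all.

For $u\colon 2^N\to\mathbb{R}$ and $e\notin X$, let $\partial_eu(X)=u(X+e)-u(X)$.
A {\em square} $Q=(X;e,e')$ consists of an unordered pair of distinct elements $e,e'$ and a set $X\subseteq N-e-e'$. We put
\begin{equation}
 D_Qu=u(X+e+e')-u(X+e)-u(X+e')+u(X).
\end{equation}
The function $u$ is supermodular if and only if $D_Qu\geq0$ for all $Q$, and modular if and only if $D_Qu=0$ for all $Q$.
Hence $u$ depends linearly on the numbers $D_Qu$, $u(\emptyset)$ and $u(\{e\})$, $e\in N$.
A rank function satisfies $\partial_er\in\{0,1\}$ and $D_Qr\in\{0,-1\}$.
We call $Q$ {\em tight} if $D_Qr=0$.
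Let ${\cal Q}_0$ be the set of tight squares and ${\cal Q}_1$ the set of the others.

We need two known facts. The second is proved in the Appendix in the form stated here.

\begin{proposition}[\cite{AD}; see also \cite{BDGJM}, Lemma 6]\label{prop:AD}
Every marginal of a log-supermodular function is log-supermodular.
\end{proposition}

\begin{proposition}[cf.\ Nguyen \cite{Nguyen}]\label{prop:extreme}
Let $r$ be the rank function of a connected matroid with $n\geq2$.
\begin{itemize}
\item[(i)] If $D_Qu=0$ for all $Q\in{\cal Q}_0$, then there are reals $\lambda$ and $w_e$ such that $\partial_eu=\lambda\,\partial_er+w_e$ for all $e\in N$.
\item[(ii)] If a positive multiple of $r$ is a sum of submodular functions, then each summand equals $\lambda r$ plus a modular function, for some $\lambda\geq0$.
A summand that does not depend on all $n$ elements has $\lambda=0$.
\end{itemize}
\end{proposition}

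For the rest of this section, the matroid and $q$ are as in Theorem~\ref{thm:main}, and $\beta=\ln q$.

\subsection{Monotone functions that are modular on tight squares}
\begin{lemma}\label{lem:one}
Suppose that $D_Qp=0$ for all $Q\in{\cal Q}_0$.
\begin{itemize}
\item[(i)] If $p$ is nondecreasing and $\sum_{Q\in{\cal Q}_0}D_Q(p^2)\leq0$, then $p$ depends on at most one element.
\item[(ii)] Let $e\in N$. If $\partial_{e'}p\geq0$ for all $e'\neq e$ and $\sum_{Q\in{\cal Q}_0}D_Q(x_ep)\leq0$, then $p$ depends on no element other than $e$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\partial_{e}p=\lambda\,\partial_{e}r+w_{e}$ by Proposition~\ref{prop:extreme}.
There are no loops or coloops, so each $\partial_er$ takes both values $0$ and $1$.
Thus $\partial_ep\geq0$ implies $w_e\geq0$ and $w_e+\lambda\geq0$.

We use two kinds of tight squares.
If $\{e,e'\}$ is independent, then $(\emptyset;e,e')$ is tight and $\partial_er=\partial_{e'}r=1$ on it.
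If $\{e,e'\}$ is coindependent, then $(N-e-e';e,e')$ is tight and $\partial_er=\partial_{e'}r=0$ on it.
Since the rank and corank are at least two, every element belongs to a pair of each kind.
Every pair is of at least one kind.
Otherwise it would have rank one and its complement would have rank $r(N)-1$, contrary to connectivity and $n\geq4$.

(i) On a tight square $Q=(X;e,e')$ we have $D_Q(p^2)=2\,\partial_ep(X)\,\partial_{e'}p(X)\geq0$.
So all these products vanish.
If $\lambda>0$, both factors are positive on a square of the first kind.
If $\lambda<0$, both are positive on a square of the second kind.
Hence $\lambda=0$, and then $w_ew_{e'}=0$ for every pair.

(ii) On a tight square $Q=(X;e,e')$ we have $D_Q(x_ep)=\partial_{e'}p(X+e)\geq0$.
On a tight square whose pair does not contain $e$, the variable $x_e$ is constant and $D_Q(x_ep)=0$.
So $\partial_{e'}p$ vanishes on every tight square with pair $\{e,e'\}$.
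Squares of the first kind exclude $\lambda>0$, and squares of the second kind exclude $\lambda<0$.
Then $w_{e'}=0$ for all $e'\neq e$.
\end{proof}

\subsection{A potential that measures the error of a gadget}
For an integer $K\geq2$ and $u\colon2^N\to\mathbb{R}$, define
\begin{equation}\label{def:Phi}
 \Phi_K(u)=\frac1K\sum_{Q\in{\cal Q}_0}\bigl(1-e^{-KD_Qu}\bigr)
          +\frac1K\sum_{Q\in{\cal Q}_1}(D_Qu-\beta)^2 .
\end{equation}
Adding a modular function to $u$ does not change $\Phi_K(u)$, and $\Phi_K(-\beta r)=0$.
For supermodular $u$ every summand is nonnegative.
If in addition $\Phi_K(u)\leq K^{-2}$, then
\begin{equation}\label{eq:near}
 1-\frac1K\leq e^{-KD_Qu}\leq1\quad(Q\in{\cal Q}_0),
 \qquad
 |D_Qu-\beta|\leq K^{-1/2}\quad(Q\in{\cal Q}_1).
\end{equation}
The first and second derivatives of $\Phi_K$ at $u$ in a direction $v$ are
\begin{align}
 L(v)&=\sum_{Q\in{\cal Q}_0}e^{-KD_Qu}D_Qv+\frac2K\sum_{Q\in{\cal Q}_1}(D_Qu-\beta)D_Qv,\\
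 H(v)&=-K\sum_{Q\in{\cal Q}_0}e^{-KD_Qu}(D_Qv)^2+\frac2K\sum_{Q\in{\cal Q}_1}(D_Qv)^2 .
\end{align}

\begin{lemma}\label{lem:critical}
There is an integer $K\geq2$ with the following property.
Let $u$ be supermodular with $\Phi_K(u)\leq K^{-2}$, and let $p\colon2^N\to\mathbb{R}$ be a nondecreasing function such that
\begin{equation}\label{cond:opt}
 L(p)=0,\qquad L(p^2)\leq H(p),\qquad L(x_ep)\geq0\quad\mbox{for all $e\in N$}.
\end{equation}
Then $p$ depends on at most one element.
\end{lemma}
\begin{proof}
Suppose that there is a counterexample $(u_K,p_K)$ for every $K$, and write $L_K$ for its first derivative.
The conditions \eqref{cond:opt} are preserved when $p$ is multiplied by a positive number.
They are also preserved when a constant is added, because $L(p)=0$ and $L$ vanishes on modular functions.
So we may assume that $p_K(\emptyset)=0$ and $p_K(N)=1$.
Passing to a subsequence, we may assume that $p_K$ converges to a nondecreasing function $p$.

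By \eqref{eq:near}, $L_K$ converges to $L_\infty=\sum_{Q\in{\cal Q}_0}D_Q$, and the second condition in \eqref{cond:opt} gives
\begin{equation}\label{eq:second}
 L_K(p_K^2)+\frac K2\sum_{Q\in{\cal Q}_0}(D_Qp_K)^2\leq\frac2K\sum_{Q\in{\cal Q}_1}(D_Qp_K)^2 .
\end{equation}
Letting $K\to\infty$, we obtain $D_Qp=0$ for all $Q\in{\cal Q}_0$, and $L_\infty(p^2)\leq0$.
Lemma~\ref{lem:one}(i) and the normalization show that $p=x_e$ for some $e$.

Now write
\[
 p_K=a_Kx_e+\varepsilon_K\chi_K,\qquad\mbox{where } a_K=p_K(\{e\}),\quad \varepsilon_K>0,\quad \max_X|\chi_K(X)|=1.
\]
This is possible because $p_K$ depends on at least two elements.
We have $a_K\to1$ and $\varepsilon_K\to0$.
Also $\chi_K(\emptyset)=\chi_K(\{e\})=0$, and $\partial_{e'}\chi_K\geq0$ for $e'\neq e$.
Along a further subsequence, $\chi_K$ converges to a function $\chi$ with the same properties and with $\max_X|\chi(X)|=1$.

Substitute into \eqref{eq:second} and divide by $\varepsilon_K^2$.
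Since $x_e^2=x_e$ is modular, the result is
\[
 \frac{2a_K}{\varepsilon_K}L_K(x_e\chi_K)+\frac K2\sum_{Q\in{\cal Q}_0}(D_Q\chi_K)^2
 \leq\frac2K\sum_{Q\in{\cal Q}_1}(D_Q\chi_K)^2-L_K(\chi_K^2).
\]
The right side is bounded.
Both terms on the left are nonnegative, because $\varepsilon_KL_K(x_e\chi_K)=L_K(x_ep_K)\geq0$ by the third condition in \eqref{cond:opt}.
Their coefficients tend to infinity.
Hence $L_\infty(x_e\chi)=0$, and $D_Q\chi=0$ for all $Q\in{\cal Q}_0$.
By Lemma~\ref{lem:one}(ii), $\chi$ depends only on $e$.
As $\chi(\emptyset)=\chi(\{e\})=0$, it is identically zero, a contradiction.
\end{proof}

\subsection{Removing a hidden element}
Fix $K$ as in Lemma~\ref{lem:critical}, and write $\Phi=\Phi_K$.
Note that $K$ depends only on the matroid and $q$.
Let ${\cal C}_V$ be the closure in $\mathbb{R}^{2^V}$ of the set of $\Gamma$-products on $V$.
Its members are log-supermodular, and it is closed under multiplication by $\Gamma$-terms.
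For $V\supseteq N$ with $|V\setminus N|=m$, define
\begin{equation}
 \alpha_m=\inf\{\Phi(\ln W_N): \mbox{$W\in{\cal C}_V$ and $W_N$ is positive}\}.
\end{equation}
By Proposition~\ref{prop:AD}, each $\ln W_N$ here is supermodular, so $\alpha_m\geq0$.

\begin{lemma}\label{lem:remove}
If $m\geq1$ and $\alpha_m<K^{-2}$, then $\alpha_{m-1}\leq\alpha_m$.
\end{lemma}
\begin{proof}
We first show that the infimum is attained.
Take a minimizing sequence with $\Phi\leq K^{-2}$.
Multiplying by positive terms of arity one, we may assume that $\ln W_N$ vanishes on $\emptyset$ and on all singletons.
The numbers $D_Q\ln W_N$ are bounded by \eqref{eq:near}, so $\ln W_N$ is bounded.
Since $0\leq W(Z)\leq W_N(Z\cap N)$, the functions $W$ are bounded too.
A limit point lies in ${\cal C}_V$, has a positive marginal, and attains $\alpha_m$.

Let $W$ be a minimizer, let $u=\ln W_N$, and let $y$ be a hidden element. Put
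\[
 p(X)=\frac{W_{N+y}(X+y)}{W_N(X)}\in[0,1].
\]
For $X\subseteq Y\subseteq N$, Proposition~\ref{prop:AD} gives
$W_{N+y}(X+y)W_{N+y}(Y)\leq W_{N+y}(Y+y)W_{N+y}(X)$.
This says that $p$ is nondecreasing.

For every real $h$, the function $We^{hx_y}$ belongs to ${\cal C}_V$. The logarithm of its marginal is
\[
 u+\ln(1-p+pe^h)=u+hp+\frac{h^2}2(p-p^2)+O(h^3).
\]
Its potential is therefore
\[
 \Phi(u)+hL(p)+\frac{h^2}2\bigl(L(p-p^2)+H(p)\bigr)+O(h^3).
\]
Minimality yields $L(p)=0$ and $L(p^2)\leq H(p)$.
For $e\in N$ and $h\geq0$, the function $We^{hx_ex_y}$ also belongs to ${\cal C}_V$.
The logarithm of its marginal is $u+hx_ep+O(h^2)$, so $L(x_ep)\geq0$.
Thus \eqref{cond:opt} holds.
By Lemma~\ref{lem:critical}, $p$ is a function of a single variable $x_e$, possibly a constant one.

We now substitute for $x_y$ in $W$.
\begin{itemize}
\item If $p<1$ everywhere, substitute $0$. The new marginal is $(1-p)W_N$.
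\item If $p>0$ everywhere, substitute $1$. The new marginal is $pW_N$.
\item If neither holds, then $p=x_e$, and we substitute $x_e$. The new marginal is $W_N$.
\end{itemize}
Substitution is continuous and takes $\Gamma$-products to $\Gamma$-products, so the result lies in ${\cal C}_{V-y}$.
In each case the new marginal is positive, and its logarithm differs from $u$ by a modular function.
Hence $\alpha_{m-1}\leq\Phi(u)=\alpha_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Gamma$ simulates $q^{-r}=e^{-\beta r}$, then $\inf_m\alpha_m=0$.
Repeated use of Lemma~\ref{lem:remove} gives $\alpha_0=0$.
So there are positive $W_j\in{\cal C}_N$ with $\Phi(\ln W_j)\to0$, which means that $D_Q\ln W_j\to D_Q(-\beta r)$ for every $Q$.
After multiplication by terms of arity one, $W_j$ agrees with $q^{-r}$ on $\emptyset$ and on all singletons.
Then $W_j\to q^{-r}$, and hence $q^{-r}\in{\cal C}_N$. This is the first assertion.

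Clearly $\asum(q^{-r})\leq n$.
Suppose that $\LSM_k$ simulates $q^{-r}$ with $2\leq k<n$.
Then $q^{-r}$ is a limit of $\LSM_k$-products on $N$.
These are eventually positive, and then so are all their terms.
Thus $\beta r$ is a limit of sums of submodular functions that each depend on at most $k$ elements.
Such sums form a polyhedral cone, which is closed, so $\beta r$ is itself such a sum.
By Proposition~\ref{prop:extreme}(ii) it is modular, which is false.
\end{proof}

\section{Arbitrary matroids, finite sets of functions, and posets}\label{sec:cons}
We first remove the assumptions on the matroid.

\begin{theorem}\label{thm:all}
Let $r$ be the rank function of a matroid, and let $q>1$.
If some connected component has rank and corank at least two, then $\asum(q^{-r})$ is the largest size of such a component.
Otherwise $\asum(q^{-r})=2$.
\end{theorem}
\begin{proof}
The weight $q^{-r}$ is the product of the weights of the components.
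A component of rank or corank at most one is a single element, $U_{1,s}$ or $U_{s-1,s}$.
So the upper bound follows from Proposition~\ref{prop:circuit}.
Substituting $0$ for the variables outside a component turns a simulation of $q^{-r}$ into a simulation of the weight of that component.
So the lower bound follows from Theorem~\ref{thm:main}.
\end{proof}

For a graph, $q^{-r(X)}$ is proportional to $q^{\kappa(X)}$, where $\kappa(X)$ counts the components of the spanning subgraph with edge set $X$.
This weight therefore has a gadget of arity two exactly when every block is a cycle or a set of parallel edges, loops and single edges included.
The matroids $U_{2,n}$ show that $\LSM_{n-1}$ does not simulate all of $\LSM_n$ for any $n\geq4$.
This implies both conjectures quoted after Theorem~\ref{thm:known}.

Theorem~\ref{thm:main} also applies when $\Gamma$ contains functions of large arity.
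For finite $\Gamma$ it gives an exact criterion.

\begin{theorem}\label{thm:finite}
Let $r$ and $q$ be as in Theorem~\ref{thm:main}, and let $\Gamma$ be a finite set of log-supermodular functions.
Let $\Lambda$ be the set of $\lambda>0$ for which some positive $\Gamma$-term $\tau$ on $N$ makes $\ln\tau+\lambda r$ modular.
Then $\Lambda$ is finite, and $\Gamma$ simulates $q^{-r}$ if and only if $\ln q$ is a sum of members of $\Lambda$, with repetitions allowed.
\end{theorem}
\begin{proof}
A term of arity at most two contributes nothing to $\Lambda$, since $n\geq4$ and no $\partial_er$ is constant.
The members of $\Gamma$ give only finitely many terms on $N$, so $\Lambda$ is finite.
If $\ln q$ is a sum of members of $\Lambda$, then the product of the corresponding terms equals $q^{-r}$ up to positive terms of arity one.

Conversely, suppose that $\Gamma$ simulates $q^{-r}$.
By Theorem~\ref{thm:main}, there are positive $\Gamma$-products $W_j$ on $N$ that converge to $q^{-r}$. Write
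\[
 \ln W_j=\sum_\tau m_{j,\tau}\ln\tau+b_j .
\]
Here $\tau$ ranges over the finitely many positive terms that come from members of $\Gamma$ and have a non-modular logarithm.
The $m_{j,\tau}$ are nonnegative integers, and $b_j$ lies in the closed cone of sums of supermodular functions of at most two elements.
The functional $\sum_QD_Q$ is positive on each $\ln\tau$ and nonnegative on $b_j$.
So the integers $m_{j,\tau}$ are bounded, and along a subsequence they have constant values $m_\tau$.
In the limit, $-(\ln q)\,r=\sum_\tau m_\tau\ln\tau+b$ with $b$ in the same cone.
By Proposition~\ref{prop:extreme}(ii), $b$ is modular, and each $\tau$ with $m_\tau>0$ has a corresponding $\lambda_\tau\in\Lambda$.
Therefore $\ln q=\sum_\tau m_\tau\lambda_\tau$.
\end{proof}

\begin{corollary}\label{cor:four}
For $q>1$, let $F_q(X)=q^{-\min\{|X|,2\}}$ on four elements.
A finite set of log-supermodular functions fails to simulate $F_q$ for all $q$ sufficiently close to $1$.
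The set $\{F_q\}$ simulates $F_{q'}$ if and only if $q'$ is a positive integer power of $q$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:finite} to $U_{2,4}$.
For the first claim, take $\ln q$ smaller than every member of $\Lambda$.
For the second, a term that contributes to $\Lambda$ must use all four variables, so $\Lambda=\{\ln q\}$.
\end{proof}

In the language of~\cite{BDGJM}, there are thus continuum many functional clones between those generated by $\LSM_2$ and by $\LSM_4$, and the latter is not finitely generated.

Finally we return to the functions of Theorem~\ref{thm:FK}.

\begin{corollary}\label{cor:poset}
Let ${\cal P}=(N,\preccurlyeq)$ be a poset with no chain of three elements, whose comparability graph is connected.
Suppose that it has at least two maximal and at least two minimal elements.
Then $\asum(e^{-\beta f_{\cal P}})=n$ for every $\beta\in(0,\infty)$.
\end{corollary}
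\begin{proof}
Let $B$ be the set of minimal elements, and let $T=N\setminus B$.
An admissible injection fixes $X\cap B$.
So $f_{\cal P}(X)$ is the size of a maximum matching between $X\cap T$ and $B\setminus X$ in the comparability graph.

Let $r$ be the rank function of the transversal matroid in which $i\in N$ may be matched to any $j\in B$ with $j\preccurlyeq i$.
Extending the independent set $X\cap B$ to a basis of $X$ shows that $r(X)=|X\cap B|+f_{\cal P}(X)$.
The set $B$ is a basis, so the rank is $|B|$ and the corank is $|T|$.
The fundamental circuit of $i\in T$ is $\{j:j\preccurlyeq i\}$, so the matroid is connected.
The functions $e^{-\beta r}$ and $e^{-\beta f_{\cal P}}$ differ by positive terms of arity one, and Theorem~\ref{thm:main} applies.
\end{proof}

In contrast, the limit of these weights as $\beta\to\infty$ is the indicator function of the ideals, which is a product of terms of arity two.

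\section{Submodular gadgets for a binary matroid}\label{sec:min}
In optimization, hidden variables are minimized over.
For a submodular function $f$ on $N$, let $\amin(f)$ be the least $k\geq2$ such that
\begin{equation}\label{def:min}
 f(X)=\min\{G(Z):Z\subseteq V,\ Z\cap N=X\}\qquad(X\subseteq N)
\end{equation}
for some finite $V\supseteq N$ and some sum $G$ of real-valued submodular functions that each depend on at most $k$ elements.
The case $\amin(f)=2$ means that $f$ is represented by minimum cuts in a network.
Billionnet and Minoux~\cite{BM} proved that this holds for $n\leq3$, and \v{Z}ivn\'y, Cohen and Jeavons~\cite{ZCJ} proved that it can fail for $n=4$.

Such gadgets can do much more than those of Section~\ref{sec:sum}.
For instance, every uniform matroid has $\amin(r)=2$, since
\begin{equation}\label{eq:uniform}
 \min\{|X|,d\}=\min_{y\in\{0,1\}}\Bigl(dy+\sum_{e\in N}x_e(1-y)\Bigr).
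\end{equation}
For binary matroids, however, the best arity is reached by splitting the matroid along its $1$- and $2$-separations.

\begin{theorem}\label{thm:min}
Let $r$ be the rank function of a binary matroid $M$, and let $s$ be the largest size of a $3$-connected minor of $M$.
Then $\amin(r)=s$ if $s\geq4$, and $\amin(r)=2$ otherwise.
\end{theorem}

The proof borrows from Tutte's theory of bridges and linear classes of circuits~\cite{Tutte58,Tutte65}.
It uses the following consequence of his path theorem, for which the Appendix gives a direct proof.

\begin{proposition}[cf.\ \cite{Tutte58}]\label{prop:Tutte}
For any two proper subspaces of the cycle space of a connected binary matroid, some circuit lies in neither of them.
\end{proposition}

\subsection{Ears of a circuit}
In this subsection and the next lemma, $M$ is a $3$-connected binary matroid on $N$ with $n\geq4$. It is then simple and cosimple.
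Represent its elements by vectors over ${\rm GF}(2)$, and let $\sigma(A)$ be the sum of the vectors in $A$.
Sets $X$ and $Y$ form a {\em modular pair} if $r(X)+r(Y)=r(X\cup Y)+r(X\cap Y)$.

Let $C$ be a circuit.
An {\em ear} of $C$ is a circuit $A$ of $M/C$ with $\sigma(A)\neq0$.
Exactly two subsets $J\subseteq C$ satisfy $\sigma(J)=\sigma(A)$.
They are nonempty and complementary in $C$, and we call them the {\em sides} of $A$.
The set $C\cup A$ has nullity two, and its nonempty cycles are
\begin{equation}\label{eq:theta}
 C,\qquad A\cup J,\qquad A\cup(C\setminus J).
\end{equation}
None of these contains another, so all three are circuits.
Any two of them form a modular pair with union $C\cup A$.

\begin{lemma}\label{lem:ear}
If a circuit $C$ is partitioned into sets $P_1$ and $P_2$ of size at least two, then $C$ has an ear each of whose sides meets both $P_1$ and $P_2$.
\end{lemma}
\begin{proof}
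Suppose not.
Then $\sigma(A)\in\spn(P_1)\cup\spn(P_2)$ for every circuit $A$ of $M/C$.
Let $E$ be a connected component of $M/C$.
The map $\sigma$ is linear on the cycle space of $E$, and its image is $\spn(E)\cap\spn(C)$.
Apply Proposition~\ref{prop:Tutte} to the preimages of $\spn(P_1)$ and $\spn(P_2)$.
It shows that $\spn(E)\cap\spn(C)\subseteq\spn(P_i)$ for some $i$.
Assign $E$ to one such $i$. Then $r(P_i\cup E)-r(P_i)=r_{M/C}(E)$.

Let $N_i$ be the union of $P_i$ and the components assigned to $i$. By submodularity,
\[
 r(N_1)+r(N_2)\leq|P_1|+|P_2|+\sum_Er_{M/C}(E)=r(N)+1 .
\]
Both $N_1$ and $N_2$ have at least two elements, which contradicts $3$-connectivity.
\end{proof}

\subsection{A hidden element is a constant or a copy}
\begin{lemma}\label{lem:copy}
Let $g$ be a submodular function on $N+y$ with $r(X)=\min\{g(X),g(X+y)\}$ for all $X\subseteq N$.
Then $r$ is obtained from $g$ by substituting $0$, $1$ or some $x_e$ with $e\in N$ for $x_y$.
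\end{lemma}
\begin{proof}
Let ${\cal U}=\{X:g(X+y)=r(X)\}$ and ${\cal D}=\{X:g(X)=r(X)\}$, so that ${\cal U}\cup{\cal D}=2^N$.
Since $g(X+y)-g(X)$ is nonincreasing, ${\cal U}$ is closed upwards and ${\cal D}$ is closed downwards.
If $X,Y\in{\cal D}$ form a modular pair, then
\[
 r(X\cup Y)+r(X\cap Y)\leq g(X\cup Y)+g(X\cap Y)\leq g(X)+g(Y)=r(X)+r(Y)
\]
holds with equality, so $X\cup Y\in{\cal D}$.
In the same way, ${\cal U}$ contains the intersection of any modular pair of its members.

If $N\in{\cal D}$ we substitute $0$, and if $\emptyset\in{\cal U}$ we substitute $1$.
Assume that neither holds.
It suffices to find $e$ with $\{e\}\in{\cal U}$ and $N-e\in{\cal D}$.

Call a circuit {\em active} if it is not in ${\cal D}$. Active circuits belong to ${\cal U}$.
We establish three facts.

\smallskip
(a) {\em If $X\notin{\cal D}$ is a nonempty union of circuits, then $X$ contains an active circuit.}
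Let $C_1,\dots,C_t$ be the fundamental circuits of $M|X$ for some basis. Their union is $X$.
The sets $C_1\cup\dots\cup C_i$ and $C_{i+1}$ have nullities $i$ and $1$, their union has nullity $i+1$, and their intersection is independent.
So they form a modular pair.
If no $C_i$ were active, induction would give $X\in{\cal D}$.

\smallskip
(b) {\em Every ear $A$ of an active circuit $C$ has a side $J\in{\cal U}$ such that $A\cup J$ is active.}
If the last two circuits in \eqref{eq:theta} were both in ${\cal D}$, then so would be their union and its subset $C$.
So $A\cup J$ is active for some side $J$.
It forms a modular pair with $C$, and hence $J=(A\cup J)\cap C\in{\cal U}$.

\smallskip
(c) {\em Every active circuit $C$ with $|C|\geq4$ contains an element $e$ with $\{e\}\in{\cal U}$.}
Let ${\cal K}$ be the family of nonempty sets $I\subseteq C$ with $C\setminus I\in{\cal U}$.
If $I,I'\in{\cal K}$ intersect, then $C\setminus I$ and $C\setminus I'$ have an independent union.
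They therefore form a modular pair, and $I\cup I'\in{\cal K}$.
So the maximal members of ${\cal K}$ are pairwise disjoint.
Note that $C\notin{\cal K}$, since $\emptyset\notin{\cal U}$.

Suppose that (c) fails. Then every member of ${\cal K}$ has at most $|C|-2$ elements.
Let $P_1$ be a maximal member with at least two elements, or any two-element subset of $C$ if there is no such member.
Let $P_2=C\setminus P_1$.
Every member of ${\cal K}$ is contained in $P_1$ or in $P_2$.
By (b), every ear has a side $C\setminus J$ in ${\cal K}$. This contradicts Lemma~\ref{lem:ear}.

\smallskip
We now find a singleton in ${\cal U}$.
By (a) applied to $N$, there is an active circuit $C$.
If $|C|\geq4$, we use (c).
Otherwise $|C|=3$.
Then $C$ has an ear $A$, since otherwise $\spn(N\setminus C)\cap\spn(C)=\{0\}$ and $M$ would be disconnected.
Take $J$ as in (b). If $|J|=1$, then $J$ is the required singleton.
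If $|J|=2$, then $|A|\geq2$ because $M$ is simple, and (c) applies to $A\cup J$.

Let $\{e\}\in{\cal U}$, and suppose that $N-e\notin{\cal D}$.
As $M$ is cosimple, $N-e$ is a union of circuits.
By (a) it contains an active circuit $C'$.
If $|C'|\geq4$, then (c) gives $\{e'\}\in{\cal U}$ with $e'\neq e$, and $\{e\},\{e'\}$ form a modular pair.
If $|C'|=3$, then $C'$ spans no other element of the simple binary matroid $M$, so $\{e\},C'$ form a modular pair.
In both cases $\emptyset\in{\cal U}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Fixing variables shows that $\amin$ does not increase when we pass to a minor.
For the lower bound we may therefore assume that $M$ is $3$-connected with $n=s\geq4$.
Take a representation \eqref{def:min} of $r$ and a hidden element $y$.
Minimizing $G$ over the other hidden elements gives a submodular function $g$ on $N+y$.
The substitution of Lemma~\ref{lem:copy}, made in every summand of $G$, gives a representation of $r$ without $y$.
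It preserves submodularity and does not raise the arity.
Repeating this, we remove all hidden elements.
Since $r$ is not modular, Proposition~\ref{prop:extreme}(ii) shows that some summand depends on all $n$ elements.

For the upper bound we use induction on $n$.
If $M$ is $3$-connected and $n\geq4$, the single summand $r$ suffices.
If $M$ is $3$-connected and $n\leq3$, then $M$ is uniform and \eqref{eq:uniform} applies.
Otherwise $M$ is a direct sum or a $2$-sum of two matroids isomorphic to proper minors of $M$~\cite[Section 8.3]{Oxley}.
Let $r_1$ and $r_2$ be their rank functions.
For a direct sum, $r=r_1+r_2$.
For a $2$-sum with basepoint $y$,
\[
 r(X_1\cup X_2)=\min\{r_1(X_1)+r_2(X_2),\ r_1(X_1+y)+r_2(X_2+y)-1\}.
\]
So we add the two representations and the summand $-x_y$, and let $y$ be hidden.
\end{proof}

\section{Concluding Remarks}
We have determined $\asum(q^{-r})$ for all matroids and all $q>1$, and $\amin(r)$ for all binary matroids.
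In particular, the {\#}BIS-hardness result of Fujii and Kijima cannot be reversed by simulating their weights with log-supermodular functions of bounded arity.

Our gadgets must reproduce the weight on its original variables, so the results are not lower bounds on running time.
For example, the random-cluster partition function of a graph has an FPRAS at $q=2$~\cite{JS}, although Theorem~\ref{thm:all} applies to it.
We have not decided whether sampling from log-$\Mn$-convex distributions reduces to {\#}BIS by some other method.
We also leave open the value of $\amin(r)$ for non-binary matroids, and the value of $\asum(e^{-f})$ for a general $\Mn$-concave function $f$.

\appendix
\section{Proofs of Propositions~\ref{prop:extreme} and~\ref{prop:Tutte}}
\begin{proof}[Proof of Proposition~\ref{prop:extreme}]
(i) Fix $e$.
The sets $X\subseteq N-e$ with $\partial_er(X)=1$ form a downward closed family containing $\emptyset$.
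Those with $\partial_er(X)=0$ form an upward closed family containing $N-e$.
If $X$ and $X+e'$ lie in the same family, then $(X;e,e')$ is tight, so $\partial_eu(X)=\partial_eu(X+e')$.
Thus $\partial_eu$ is constant on each family, that is, $\partial_eu=\lambda_e\partial_er+w_e$ for some reals $\lambda_e$ and $w_e$.
Any two elements $e,e'$ lie in a common circuit $C$.
The square $Q=(C-e-e';e,e')$ has $D_Qr=-1$, so $\lambda_e=-D_Qu=\lambda_{e'}$.

(ii) Each summand has $D_Q\leq0$, and on a tight square these values add up to zero.
So (i) applies to each summand, and submodularity gives $\lambda\geq0$.
If the summand does not depend on $e$, then $\lambda\,\partial_er+w_e=0$.
As $\partial_er$ is not constant, $\lambda=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Tutte}]
It suffices to show that, for nonzero linear functionals $\varphi_1,\varphi_2$ on the cycle space of a connected binary matroid $M$, some circuit $A$ has $\varphi_1(A)=\varphi_2(A)=1$.
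We use induction on the number of elements.
With at most two elements, the cycle space has a single nonzero vector, and it is a circuit.
Assume that there are at least three elements.

Suppose that $M/e$ is connected for some $e$.
Dropping the coordinate $e$ is an isomorphism from the cycle space of $M$ to that of $M/e$, and the preimage of a circuit is a circuit.
So the claim follows from the claim for $M/e$.

Otherwise $M\setminus e$ is connected for every $e$, by a theorem of Tutte~\cite[Theorem 4.3.1]{Oxley}.
The coordinate functionals on the cycle space are then pairwise distinct, since equality for $e$ and $e'$ would make $e'$ a coloop of $M\setminus e$.
Choose $e$ whose coordinate functional differs from both $\varphi_1$ and $\varphi_2$.
Over ${\rm GF}(2)$, neither $\varphi_i$ can then vanish on its kernel, which is the cycle space of $M\setminus e$.
So the claim follows from the claim for $M\setminus e$.
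\end{proof}

\end{document}
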